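# The Worst-Case Error of Compressed Least-Squares Regression on Sparse Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares regression on a few random projections of the features is a cheap way to learn from high-dimensional sparse inputs. When queries need not resemble the training data, what matters is the largest prediction error over the input space. Fard, Grinberg, Pineau and Precup (2012) bounded this error, but their bound does not tend to zero with either the sample size or the projection size.

We determine the worst-case error for Gaussian projections. For every design, target and bounded query set, it is at most a constant times the error of an explicit Gaussian perturbation of ridge regression. A matching lower bound holds once a spectral quantity $N$ is at least 4. The constants depend only on the confidence level, and under i.i.d. noise the ratio tends to one for large $N$ and rich query sets. We deduce a bound that holds simultaneously for all sparse inputs, and a projection size that is minimax optimal at each query.

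---

Inputs derived from text, audio or images often have a very large number of features, only a few of which are active at a time. A common approach is to multiply each input by a random matrix and fit ordinary least squares to the result. This is compressed ordinary least squares (COLS). In time series, control and domain adaptation, the samples are dependent and the future queries are unknown, so one wants a guarantee for any training set and all queries at once.

Most analyses of COLS concern mean squared error, either under the sampling distribution (Maillard and Munos 2009) or on the training set (Kabán 2014; Thanei, Heinze, and Meinshausen 2017; Slawski 2018). Price, Song, and Woodruff (2017) give sup-norm guarantees for the different problem of compressing the samples. The worst-case error under feature compression was studied by Fard et al. (2012), whose Theorem 4 is the result we improve.

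A second line of work shows that projection acts like a ridge penalty. Dereziński et al. (2020) prove this for the expected residual projection under a stable rank condition. LeJeune et al. (2024), Patil and LeJeune (2024) and Bach (2024) obtain first- and second-order equivalents when the dimensions grow proportionally. Seth, Jain, and Tomar (2026) compute the remaining noise, averaged over the training set. For the related minimum-norm interpolator, Han and Xu (2023) approximate Lipschitz statistics by those of a Gaussian model, in the proportional regime and under spectral assumptions. The penalty and the form of the Gaussian model used below come from this literature. These results do not resolve a supremum over exponentially many sparse supports at the scale of its fluctuations.

In this paper we compare the law of the whole COLS weight vector with a Gaussian mixture, using a universal constant and no assumption on the spectrum. This gives matching upper and lower bounds on the worst-case error over any bounded query set.

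## Notations and Sparsity Assumption

We write $\|\cdot\|$ for the Euclidean and operator norms, $M^\dagger$ for the pseudo-inverse, and $\gamma$ for the standard Gaussian measure on $\mathbb R^D$. The letter $C$ denotes universal constants, and $C_\delta$ denotes constants that depend only on $\delta$.

For a known or unknown orthonormal basis $\Psi$, the sparse space and its complexity are
$$\mathcal X=\{\Psi z:\|z\|_0\le k,\ \|z\|\le1\},\qquad L=k\log(eD/k).$$

The design $X\in\mathbb R^{n\times D}$ is arbitrary and has rank $r$. We put $G=X^TX$ and observe
$$y=\bar y+\eta,\qquad \eta\sim\mathcal N(0,\Gamma),$$
with arbitrary mean $\bar y$ and covariance $\Gamma\succeq0$.

The *standard model* is the special case considered by Fard et al. (2012). There the rows $x_i$ of $X$ lie in $\mathcal X$, $\Gamma=\sigma^2I$, and $\bar y_i=f(x_i)$, where
$$f(x)=x^Tw+b_f(x),\qquad \|w\|\le1,\qquad |b_f|\le\epsilon_f .$$

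The projection $\Phi\in\mathbb R^{D\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of $\eta$. We assume $1\le d\le r$, so that the compressed fit is unique. COLS predicts $x^Tu$, where
$$u=\Phi(X\Phi)^\dagger y .$$

## Random Projections and Ridge Regression

For a penalty $\mu>0$, define
$$Q_\mu=\mu(G+\mu I)^{-1},\qquad H_\mu=I-Q_\mu,\qquad A_\mu=(G+\mu I)^{-1}X^T,$$
$$u_\mu=A_\mu y,\qquad \mathrm{df}(\mu)=\operatorname{tr}H_\mu,\qquad N_\mu=\operatorname{tr}(H_\mu Q_\mu).$$
Thus $u_\mu$ is the uncompressed ridge estimator. If $X^Ty\ne0$ and $g\in\mathbb R^D$, we also put
$$\mathbf e=\frac{u_\mu}{\|u_\mu\|},\quad a=g^TH_\mu Q_\mu g,\quad b=\mathbf e^T(Q_\mu-H_\mu)g,\quad \tau(\mu,g)=\frac{\sqrt{b^2+4a}-b}{2}. \tag{1}$$

Our main tool expresses COLS as a perturbed ridge estimator with a random penalty. It also shows that an event is rare for COLS whenever it is rare for an independent Gaussian perturbation.

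**Theorem 1.** *Let $d<r$, and fix $y$ with $X^Ty\neq0$. On an extension of the probability space there are $\Lambda>0$ and $g\in\mathbb R^D$ such that*
$$u=u_\Lambda+\alpha Q_\Lambda g,\qquad \alpha=\|u_\Lambda\|/\tau(\Lambda,g). \tag{2}$$
*Moreover, there is a probability measure $\pi_y$ on $(0,\infty)$ such that, for every Borel set $E$,*
$$\mathbb P\big((\Lambda,g)\in E\big)\le208\sqrt{(\pi_y\otimes\gamma)(E)}. \tag{3}$$

The appendix gives $\pi_y$ explicitly and contains all proofs.

## Bias–Variance Analysis of the Gaussian Model

We call $\lambda>0$ *matched to $d$* if $|\mathrm{df}(\lambda)-d|\le1/2$. Such a penalty exists because $\mathrm{df}$ decreases continuously from $r$ to $0$. Fix one, and write $N=N_\lambda$. Define
$$m=A_\lambda\bar y,\qquad \alpha_*^2=\frac{\mathbb E\|u_\lambda\|^2}{N+1},\qquad \Sigma=A_\lambda\Gamma A_\lambda^T+\alpha_*^2Q_\lambda^2 .$$
The Gaussian model is the weight vector $m+\zeta$, where $\zeta\sim\mathcal N(0,\Sigma)$. For a nonempty bounded set $T\subset\mathbb R^D$ and any bounded $f:T\to\mathbb R$, its expected worst-case error is
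$$R=\mathbb E\sup_{x\in T}|f(x)-x^T(m+\zeta)| . \tag{4}$$

**Lemma 2.** *The number $R$ lies between the maximum and the sum of*
$$\sup_{x\in T}|f(x)-x^Tm|\qquad\text{and}\qquad \mathbb E\sup_{x\in T}|x^T\zeta| .$$
*In the standard model,*
$$|f(x)-x^Tm|\le|x^TQ_\lambda w|+\epsilon_f\big(1+\|A_\lambda^Tx\|_1\big),\qquad \|m\|\le1+\tfrac12\epsilon_f\sqrt{n/\lambda},$$
*and $\frac N{N+1}\Sigma'\preceq\Sigma\preceq\Sigma'$, where*
$$\Sigma'=\sigma^2(G+\lambda I)^{-1}+\frac{\|m\|^2}{N+1}Q_\lambda^2 .$$

## Compressed Ordinary Least-Squares

Our main result compares the deterministic number $R$ with the worst-case error of COLS,
$$\mathrm{Err}=\sup_{x\in T}|f(x)-x^Tu| .$$

**Theorem 3.** *Let $X,\bar y,\Gamma,T,f$ be arbitrary as above, and let $\lambda$ be matched to $d$. Let $0<\delta<1$ and $\ell=\log(2/\delta)$. Each of the following holds with probability at least $1-\delta$ over $\Phi$ and $\eta$.*

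*(a) $\mathrm{Err}\le C_\delta R$.*

*(b) If $N\ge4$, then $\mathrm{Err}\ge R/C_\delta$.*

*(c) If $\Gamma=\sigma^2I$ and $N\ge C\ell$, then, with $\nu^2=\sup_{x\in T}x^T\Sigma x$,*
$$|\mathrm{Err}-R|\le C\sqrt\ell\left(\nu+\frac R{\sqrt N}\right).$$

By (b), the upper bound is optimal up to a constant on every instance with $N\ge4$. By (c), under i.i.d. noise $\mathrm{Err}/R\to1$ in probability whenever $N\to\infty$ and $\nu/R\to0$. Some condition is needed in (b): if $d=r=D$, COLS recovers a noiseless linear target exactly, although $R$ can be positive.

On sparse spaces the theorem takes the following form.

**Corollary 4.** *In the standard model, with probability at least $1-\delta$, all $x\in\mathcal X$ simultaneously satisfy*
$$|f(x)-x^Tu|\le|x^TQ_\lambda w|+\epsilon_f\big(1+\|A_\lambda^Tx\|_1\big)+K\left(\sigma\sqrt{x^T(G+\lambda I)^{-1}x}+\frac{\|m\|\,\|Q_\lambda x\|}{\sqrt{N+1}}\right), \tag{5}$$
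*where $K=C_\delta\sqrt L$. If $N\ge C\ell$, one may take $K=C\sqrt{L+\ell}$. For a single fixed $x$, one may take $K=C_\delta$.*

For comparison, Theorem 4 of Fard et al. (2012) treats the noise one query at a time. Its bound contains the term
$$\|\Phi^Tx\|\,\|(X\Phi)^\dagger\|\sqrt n\;\epsilon_{prj},\qquad \epsilon_{prj}\gtrsim\sqrt{L\log d/d}.$$
We have $\|(X\Phi)^\dagger\|^2\ge d/\|X\Phi\|_F^2$ and $\mathbb E\|X\Phi\|_F^2\le n$. So for a unit query, this term is typically at least of order $\sqrt{L\log d}$ on every design. The corresponding part of (5), with $\epsilon_f=0$, is at most
$$|x^TQ_\lambda w|+C_\delta\|Q_\lambda x\|\sqrt{L/(N+1)}.$$

The next result chooses the projection size. Put $M_\sigma(x)=(x^TQ_{\sigma^2}x)^{1/2}$.

**Corollary 5.** *Consider the standard model with $\epsilon_f=0$ and $\sigma>0$.*

*(a) For any query $x$ and any estimator based on the uncompressed data, there is an admissible $w$ for which the error at $x$ is at least $M_\sigma(x)$ with probability at least $0.15$.*

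*(b) If $\sigma^2$ is matched to $d$, then for each $x$ and $w$, COLS has error at most $C_\delta M_\sigma(x)$ with probability at least $1-\delta$.*

*(c) If $\lambda=\sigma^2L$ is matched to $d$ and $N\ge L$, then with probability at least $1-\delta$, COLS has error at most $C_\delta M_{\sigma\sqrt L}(x)$ at all $x\in\mathcal X$ simultaneously.*

Part (a) is the classical two-point bound (see Donoho 1994). Together with (b), it shows that the single choice $d\approx\mathrm{df}(\sigma^2)$ is minimax optimal at each query, up to a constant.

Fard et al. (2012) also ask for an analysis of $L^2$-regularized regression in the compressed space. Since Theorem 3 allows any design, it covers this case too.

**Corollary 6.** *Let $d\ge1$ and $\lambda>0$ satisfy $\mathrm{df}(\lambda)<d$. Let $u=\Phi\theta$, where $\theta$ minimizes*
$$\|y-X\Phi\theta\|^2+\lambda\big(1-\mathrm{df}(\lambda)/d\big)\|\theta\|^2 .$$
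*Define $R$ with $N$ replaced by $N'=d-\operatorname{tr}H_\lambda^2$. Then Theorem 3(a) holds, and Theorem 3(b) holds if $N'>4$.*

## Bias–Variance Trade-off

We evaluate $R$ on two designs in the standard model, with $T=\mathcal X$, $\epsilon_f=0$ and $\mathrm{df}(\lambda)=d$. We use Lemma 2 and the standard fact that the $k$ largest coordinates of a standard Gaussian vector in $\mathbb R^D$ have expected norm of order $\sqrt L$. Both estimates below hold with probability $1-\delta$, with constants depending on $\delta$.

### Balanced Features

Let each basis vector be observed $n/D$ times, and let $w\in\mathcal X$ be a unit vector. For $d<D$,
$$Q_\lambda=(1-d/D)I,\qquad N=d(1-d/D),\qquad m=(d/D)w .$$
If $N\ge4$, Theorem 3 gives
$$\mathrm{Err}\asymp 1-\frac dD+\sqrt L\left(\sigma\sqrt{\frac dn}+\frac{\sqrt N}{D}\right).$$
Fard et al. (2012) argue informally that well-spread designs have bias $\tilde O(\sqrt{L/d})$. This fails here, since the bias stays of order one until $d$ is close to $D$.

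### Power-Law Features

Let $G$ be diagonal in the basis $\Psi$, with eigenvalues of order $n\,i^{-\beta}$ for a fixed $\beta>1$. Let $w$ be the first basis vector. Constants may now also depend on the power law.

If $d\le D/4$ is larger than a constant, then $\lambda\asymp nd^{-\beta}$, $N\asymp d$ and $\|m\|\asymp1$. The bias is of order $d^{-\beta}$, and at least $D/2$ eigenvalues of $Q_\lambda$ are at least $1/2$. Hence
$$\mathrm{Err}\asymp\sqrt{\frac Ld}+\sigma\sqrt{\frac{L\,d^{\beta}}n}.$$
Here the rate $\sqrt{L/d}$ is correct and cannot be improved. The best size is $d\asymp(n/\sigma^2)^{1/(\beta+1)}$, provided this lies in the stated range. It does not depend on $k$.

## Discussion

The worst-case error of COLS has three sources: the bias of ridge regression with $d$ degrees of freedom, the observation noise passed through that estimator, and projection noise with covariance $\alpha_*^2Q_\lambda^2$. Sparsity controls the two noise terms through the Gaussian width of the query set. It does not remove the bias, which depends on how well the design covers the target.

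Our proof uses the Gaussian distribution of the projection, and does not cover sparse or structured projections. We have not optimized $C_\delta$, and for $N<4$ we prove only the upper bound.

## Appendix

We use three standard facts about Gaussian vectors. Here $\|P\|_2$ denotes the $L^2$ norm of a random variable.

- **(G1)** A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It is within $K\sqrt{2\ell}$ of its mean with probability at least $1-2e^{-\ell}$.
- **(G2)** The expected value of a seminorm of a centered Gaussian vector is monotone in the covariance.
- **(G3)** A nonzero polynomial $P$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P(|P|\le\varepsilon\|P\|_2)\le C\sqrt\varepsilon$ (Carbery and Wright 2001). If $P$ is a nonnegative quadratic form, then $\|P\|_2\le\sqrt3\,\mathbb EP$.

For Theorems 1 and 3 we work in an eigenbasis of $G$, with eigenvalues $s_i$. We rescale $\Phi$ to have $\mathcal N(0,1)$ entries, which does not change $u$.

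For $\mu=\exp(t)$, let $p_i=s_i/(s_i+\mu)$ and $q_i=1-p_i$. Under $\mathbb P_\mu$, let $S$ be a random set containing each index $i$ independently with probability $p_i$. Its size $B$ has mean $\mathrm{df}(\mu)$ and variance $N_\mu$. The same size distribution appears in the surrogate designs of Dereziński, Liang, and Mahoney (2020). We write
$$\langle Z\rangle=\mathbb E_\mu\big[Z\,\mathbf 1\{B=d\}\big],$$
and a subscript $S$ restricts a vector to $S$. Finally, put
$$\varphi=\tau\mathbf e+Q_\mu g,\qquad \psi=\tau\mathbf e-H_\mu g. \tag{6}$$
Then $\varphi-\psi=g$ and $\varphi^T\psi=\tau^2+b\tau-a$. The latter vanishes at $\tau=\tau(\mu,g)$.

The first lemma applies the Kac–Rice method to the normal equations (Azaïs and Wschebor 2009; for estimators, see Hillier and Armstrong 1999). The auxiliary chi variable is suggested by the conic Steiner formula (McCoy and Tropp 2014).

**Lemma 7.** *Under the assumptions of Theorem 1, there is a pair satisfying (2) such that $(\log\Lambda,g)$ has density*
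$$J(t,g)=\frac{2\,\big\langle\|\varphi_S\|^2\|\psi_{S^c}\|^2+(\varphi_S^T\psi_S)^2\big\rangle}{\tau^2+a},\qquad \tau=\tau(\mu,g),$$
*with respect to $dt\otimes\gamma(dg)$.*

*Proof.* **Coordinates.** Let $c=X^Ty$. For $(\alpha,\beta,\varphi)\in(0,\infty)^2\times\mathbb R^D$, set
$$v=c-\alpha G\varphi,\quad \psi=\beta v,\quad g=\varphi-\psi,\quad \mu=\exp(t)=\frac1{\alpha\beta},\quad \tau=\frac{\|u_\mu\|}\alpha .$$
For now $\tau$ is a free coordinate. Since $g=Q_\mu^{-1}\varphi-\beta c$, we have $\alpha\varphi=u_\mu+\alpha Q_\mu g$, so (6) holds. The map to $(t,\tau,g)$ is a diffeomorphism, and
$$d\alpha\,d\beta\,d\varphi=\frac{\alpha\beta}\tau\det Q_\mu\;dt\,d\tau\,dg,\qquad \varphi^Tv=\mu\|u_\mu\|\Big(\tau+b-\frac a\tau\Big). \tag{7}$$

**Construction.** The matrix $K=\Phi^TG\Phi$ is almost surely invertible, and $\hat\theta=K^{-1}\Phi^Tc\ne0$. Also $c-Gu\neq0$ almost surely, because $d<r$ independent Gaussian vectors that are nondegenerate in the range of $G$ do not have $c$ in their span.

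Let $\chi$ be an independent chi variable with $d+1$ degrees of freedom. Take
$$\alpha=\|\hat\theta\|,\qquad \varphi=u/\alpha,\qquad \beta=\chi/\|c-Gu\|,\qquad \Lambda=1/(\alpha\beta).$$
The normal equations give $\varphi^Tv=0$. Hence $\tau=\tau(\Lambda,g)$, which proves (2).

**Density.** Let $h(\alpha,\beta,\varphi)$ be continuous, with compact support in $\{v\ne0\}$. For $\theta\in\mathbb R^d$, put $v_\theta=c-G\Phi\theta$ and
$$h_\theta=h\big(\|\theta\|,\ \chi/\|v_\theta\|,\ \Phi\theta/\|\theta\|\big).$$
Let $k_\varepsilon$ be the $\mathcal N(0,\varepsilon^2I)$ density in the appropriate dimension, and define
$$I_\varepsilon=\mathbb E\int h_\theta\,\det K\;k_\varepsilon(\Phi^Tv_\theta)\,d\theta .$$
Since $\Phi^Tv_\theta=K(\hat\theta-\theta)$, a linear substitution and bounded convergence give $I_\varepsilon\to\mathbb Eh_{\hat\theta}$ as $\varepsilon\to0$.

We now compute this limit in a second way. By rotation invariance we may take $\theta=(\alpha,0,\dots,0)$, with radial measure $|\mathbb S^{d-1}|\alpha^{d-1}d\alpha$. Write $\Phi=[\varphi,\Phi']$. Given $\varphi$, the vector $\Phi'^Tv$ is $\mathcal N(0,\|v\|^2I_{d-1})$. The conditional mean of $\det K$ given this vector is a polynomial in it, with coefficients continuous on $\{v\ne0\}$. Therefore, uniformly on the support of $h$,
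$$\mathbb E_{\Phi'}\big[\det K\;k_\varepsilon(\Phi'^Tv)\big]\to(2\pi\|v\|^2)^{-(d-1)/2}\,\mathcal D,\qquad \mathcal D=\mathbb E_{\Phi'}[\det K\mid\Phi'^Tv=0].$$

Substitute $\chi=\beta\|v\|$ and use (7). For almost every $g$ we have $a>0$. Then $\tau\mapsto\varphi^Tv$ is an increasing bijection onto $\mathbb R$, with derivative at least $\mu\|u_\mu\|$. This is bounded below on the support of $h$, so dominated convergence applies.

In the limit, the factor $k_\varepsilon(\varphi^Tv)$ evaluates the $\tau$-integral at $\tau(\mu,g)$ and divides it by the derivative there, which is $(\tau^2+a)/(\beta\tau)$. At that point $\|\varphi\|^2+\chi^2=\|g\|^2$. Collecting factors, the density with respect to $dt\otimes\gamma$ is
$$\frac{|\mathbb S^{d-1}|\,(2\pi)^{-(d-1)/2}}{2^{(d-1)/2}\,\mathsf\Gamma(\frac{d+1}2)}\cdot\frac{\mu^{-d}\det Q_\mu\,\|\psi\|^2\,\mathcal D}{\tau^2+a}, \tag{8}$$
where $\mathsf\Gamma$ is the gamma function. By the duplication formula, the first factor equals $2/(d-1)!$.

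By the Cauchy–Binet formula,
$$\mu^{-d}\det Q_\mu\,\det K=\big\langle(\det\Phi_S)^2\big\rangle,$$
where $\Phi_S$ consists of the rows in $S$. Given $\Phi'^Tv=0$, the last $d-1$ columns of $\Phi_S$ are independent centered Gaussians with covariance $\Xi=I-\psi_S\psi_S^T/\|\psi\|^2$. So the conditional mean of $(\det\Phi_S)^2$ is
$$(d-1)!\;\varphi_S^T\operatorname{adj}(\Xi)\varphi_S=(d-1)!\;\frac{\|\varphi_S\|^2\|\psi_{S^c}\|^2+(\varphi_S^T\psi_S)^2}{\|\psi\|^2}.$$
The formula on the left is immediate for $\Xi=I$, and follows in general by a linear change of variables and continuity. Substituting in (8) proves the lemma. □

To bound $J$, let $\omega=\|\mathbf e_S\|^2$ and $\bar\omega=1-\omega$. Let $a_S$ and $b_S$ be the parts of the sums
$$a=\sum_ip_iq_ig_i^2,\qquad b=\sum_ie_i(q_i-p_i)g_i$$
indexed by $S$. Define
$$U_S=\bar\omega\sum_{i\in S}q_ig_i^2+\omega\sum_{j\notin S}p_jg_j^2,\qquad \Delta_S=\bar\omega b_S-\omega b_{S^c},$$
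$$U=\langle U_S\rangle,\qquad V=\langle\omega\bar\omega b^2+\Delta_S^2\rangle,\qquad F_j(t)=\mathbb P_\mu(B<j),\qquad F=F_d+\langle\omega\rangle .$$
Both $U$ and $V$ are nonnegative quadratic forms in $g$, and $F_d\le F\le F_{d+1}$.

**Lemma 8.** *We have*
$$J\le24\Big(U+\frac{\tau^2}{\tau^2+a}V\Big),\qquad \int(U+V)\,d\gamma\le5F'(t).$$

*Proof.* By (6),
$$\|\varphi_S\|^2\|\psi_{S^c}\|^2\le4\tau^4\omega\bar\omega+4\tau^2U_S+4\|(Q_\mu g)_S\|^2\|(H_\mu g)_{S^c}\|^2 .$$
We have $\tau^2=a-b\tau\le a+(b^2+\tau^2)/2$, so $\tau^2\le b^2+2a$. Also $\omega\bar\omega a\le\bar\omega a_S+\omega a_{S^c}\le U_S$. Hence the first term is at most $4\tau^2(\omega\bar\omega b^2+2U_S)$.

For the last term, let $P_{ij}=\mathbb P_\mu(|S\setminus\{i,j\}|=d-1)$. Then
$$\big\langle\|(Q_\mu g)_S\|^2\|(H_\mu g)_{S^c}\|^2\big\rangle=\sum_{i\ne j}(p_iq_ig_i^2)(p_jq_jg_j^2)\,q_ip_jP_{ij}=\langle a_{S^c}a_S\rangle\le aU,$$
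because $a_Sa_{S^c}\le a\min(a_S,a_{S^c})\le aU_S$.

Next, $\varphi_S^T\psi_S=\tau^2\omega+\tau b_S-a_S$, and likewise on $S^c$. These two inner products sum to zero, so
$$\varphi_S^T\psi_S=\bar\omega\,\varphi_S^T\psi_S-\omega\,\varphi_{S^c}^T\psi_{S^c}=\tau\Delta_S-(\bar\omega a_S-\omega a_{S^c}).$$
Its square is at most $2\tau^2\Delta_S^2+2aU_S$. The bracket in $J$ is therefore at most $4\tau^2V+12\tau^2U+6aU$, which gives the first claim.

For the second claim, write $q(S)=\sum_{i\in S}q_i$ and $p(S^c)=\sum_{j\notin S}p_j$. Since $\int b^2d\gamma\le1$ and $\int\Delta_S^2d\gamma\le\omega\bar\omega$,
$$\int(U+V)\,d\gamma\le\big\langle\bar\omega q(S)+\omega p(S^c)+2\omega\bar\omega\big\rangle. \tag{9}$$
Differentiating in $t$, with $p_i'=-p_iq_i$ and $u_\mu'=-Q_\mu u_\mu$, gives
$$F_d'=\langle q(S)\rangle,\qquad F_{d+1}'=\langle p(S^c)\rangle,\qquad (\log\mathbb P_\mu(S))'=p(S^c)-q(S), \tag{10}$$
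$$\omega'=2\omega\bar\omega-2\bar\omega\sum_{i\in S}q_ie_i^2-2\omega\sum_{j\notin S}p_je_j^2 .$$
Thus $F'=\langle Y_S\rangle$, where
$$Y_S=\bar\omega\sum_{i\in S}(q_i+e_i^2-2q_ie_i^2)+\omega\sum_{j\notin S}(p_j+e_j^2-2p_je_j^2).$$
Each summand is a convex combination of $e_i^2$ and $1-e_i^2$. One of $\omega,\bar\omega$ is at most $1/2$, and on the corresponding side every summand is at least $e_i^2$. Hence $Y_S\ge\omega\bar\omega$. The expression inside the bracket in (9) is at most $Y_S+4\omega\bar\omega\le5Y_S$. □

*Proof of Theorem 1.* By Lemma 8, $F$ is nondecreasing. Since $F_d\le F\le F_{d+1}$ and $1\le d<r$, its limits are $0$ and $1$. Let $\pi_y$ be the law under which $\log\Lambda$ has distribution function $F$.

Lemma 8 and (G3) give $\|J(t,\cdot)\|_2\le120\sqrt3\,F'(t)\le208F'(t)$. Let $E_t$ be the section of $E$ at $\Lambda=\exp(t)$. Two applications of Cauchy–Schwarz give
$$\mathbb P\big((\Lambda,g)\in E\big)\le208\int\sqrt{\gamma(E_t)}\,F'(t)\,dt\le208\sqrt{(\pi_y\otimes\gamma)(E)}.\qquad\square$$

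*Proof of Lemma 2.* The first claim follows from Jensen's inequality, the symmetry of $\zeta$ and the triangle inequality.

In the standard model, $m=H_\lambda w+A_\lambda(b_f(x_i))_{i\le n}$ and $A_\lambda A_\lambda^T=H_\lambda Q_\lambda/\lambda\preceq I/(4\lambda)$. These give the two bounds involving $m$. They also give $\mathbb E\|u_\lambda\|^2=\|m\|^2+\sigma^2N/\lambda$, so
$$\Sigma=\frac{\sigma^2}\lambda\Big(H_\lambda Q_\lambda+\frac N{N+1}Q_\lambda^2\Big)+\frac{\|m\|^2}{N+1}Q_\lambda^2 .$$
The comparison with $\Sigma'$ follows from $H_\lambda Q_\lambda+Q_\lambda^2=Q_\lambda$. □

We now prepare the proof of Theorem 3. The Gaussian vector $X^Ty$ vanishes with probability zero or one. In the latter case $u=m=0$ and $\Sigma=0$, so $\mathrm{Err}=R$. We exclude this case from now on.

For $d<r$, let $\mathbb P_0$ be the law under which $\eta\sim\mathcal N(0,\Gamma)$, $\Lambda\sim\pi_y$ given $\eta$, and $g\sim\gamma$ is independent of both. Under $\mathbb P_0$ we define $u$ by (2). Integrating (3) over $\eta$ gives
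$$\mathbb P(E)\le208\sqrt{\mathbb P_0(E)} \tag{11}$$
for every event $E$ determined by $(\eta,\Lambda,g)$.

We write $Z=O_P(Z')$ if, for every $\delta$, $|Z|\le C_\delta Z'$ with probability at least $1-\delta$. By (11), any such statement under $\mathbb P_0$ also holds under $\mathbb P$.

**Lemma 9.** *Let $d<r$ and $\rho=\Lambda/\lambda$.*

*(i) If $N\ge4$, then under both laws $\log\rho=O_P(N^{-1/2})$, $\alpha=O_P(\alpha_*)$ and $\alpha_*=O_P(\alpha)$.*

*(ii) If $N<4$, then under $\mathbb P$ we have $\max(1,\rho)\|u_\Lambda\|=O_P(\alpha_*)$ and $1/\tau=O_P(1)$.*

*(iii) Let $\Gamma=\sigma^2I$, $\ell\ge1$ and $N\ge C\ell$. With $\mathbb P_0$-probability at least $1-Ce^{-\ell}$, each of $\rho$, $\alpha/\alpha_*$ and $\|u_\Lambda\|/(\alpha_*\sqrt N)$ is within $C\sqrt{\ell/N}$ of $1$.*

*Proof.* When $t$ changes by $s$, each of $q_i$, $p_iq_i$, $N_\mu$ and $\|u_\mu\|$ changes by a factor of at most $e^{|s|}$. Also, for $\mu=\rho\lambda$,
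$$\mathbb P_\mu(S)=\frac{\rho^{d-|S|}\,\mathbb P_\lambda(S)}{\mathbb E_\lambda\rho^{d-B}} . \tag{12}$$

**(i)** Under $\mathbb P_\lambda$, the fourth central moment of $B$ is at most $3N^2+N\le3.25N^2$. Hölder's inequality gives $\mathbb E_\lambda|B-\mathrm{df}(\lambda)|\ge\sqrt{N/3.25}$. Hence both $(B-d)_+$ and $(d-B)_+$ have mean at least
$$\tfrac12\sqrt{N/3.25}-\tfrac12\ge\sqrt N/40 .$$
Their second moments are at most $N+1/4$. By the Paley–Zygmund inequality, each exceeds $j=\sqrt N/80$ with probability at least $1/C$. So (12) gives
$$F(t)\le\mathbb P_\mu(B\le d)\le C\rho^{j}\quad(\rho\le1),\qquad 1-F(t)\le\mathbb P_\mu(B\ge d)\le C\rho^{-j}\quad(\rho\ge1).$$
This proves the claim about $\rho$.

Under $\mathbb P_0$ and given $(\eta,\Lambda)$, the form $a$ has mean $N_\Lambda$ and $b$ has variance at most one. By (1),
$$\frac a{|b|+\sqrt a}\le\tau\le|b|+\sqrt a .$$
Markov's inequality and (G3) show that $\tau/\sqrt N$ and its reciprocal are $O_P(1)$. They give the same for $\|u_\lambda\|/(\alpha_*\sqrt N)$, and hence for $\|u_\Lambda\|/(\alpha_*\sqrt N)$. The claims about $\alpha=\|u_\Lambda\|/\tau$ follow.

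**(ii)** By Cantelli's inequality, $\mathbb P_\lambda(B\ge d)$ and $\mathbb P_\lambda(B\le d)$ are at least $1/(4N+1)\ge1/17$. With $\mathbf e=u_\mu/\|u_\mu\|$, (12) gives
$$F(t)\le17(\rho+\mathbf e^TH_\lambda\mathbf e)\quad(\rho\le1),\qquad 1-F(t)\le17(\rho^{-1}+\mathbf e^TQ_\lambda\mathbf e)\quad(\rho\ge1).$$
We have $H_\lambda u_\mu=H_\mu u_\lambda$ and $Q_\lambda u_\mu=Q_\mu u_\lambda/\rho$. Moreover, $\|u_\mu\|$ decreases and $\mu\|u_\mu\|$ increases with $\mu$. It follows that
$$\min\{F(t),1-F(t)\}\le\frac{34\,\|u_\lambda\|}{\max(1,\rho)\|u_\mu\|}.$$
Under $\mathbb P_0$, $F(\log\Lambda)$ is uniform on $(0,1)$ and $\|u_\lambda\|=O_P(\alpha_*)$. This proves the first claim.

For the second claim, fix $y$. Since $\tau^2+a=\tau\sqrt{b^2+4a}$, Lemma 8 gives
$$\mathbb P(\tau\le\varepsilon\mid y)\le24\iint\Big[V\min\Big(1,\frac\varepsilon{\sqrt{b^2+4a}}\Big)+U\,\mathbf 1\{a\le\varepsilon^2+\varepsilon|b|\}\Big]d\gamma\,dt .$$
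The form $b^2+4a$ has mean at least one, because $(q_i-p_i)^2+4p_iq_i=1$. By Cauchy–Schwarz, (G3) and Lemma 8, the integral of the first term tends to zero with $\varepsilon$, uniformly over all instances. For fixed $\vartheta>0$, the same argument applies to the second term on $\{t:N_\mu\ge\vartheta\}$.

On the remaining set, use $\int U\,d\gamma\le F_d'+F_{d+1}'$, which follows from (10). Since $B$ is integer-valued,
$$F_j(1-F_j)\le\operatorname{Var}B=N_\mu<\vartheta .$$
So $F_j$ is within $2\vartheta$ of $0$ or $1$ on this set, and $F_j'$ has integral at most $4\vartheta$ over it. Choosing first $\vartheta$ and then $\varepsilon$ proves that $1/\tau=O_P(1)$.

**(iii)** Let $s=C_1\sqrt{\ell/N}\le1$. On $|t-\log\lambda|\le1$ we have $N/e\le N_\mu\le eN$, and the derivative of $\mathrm{df}$ in $t$ is $-N_\mu$. At $t=\log\lambda-s$, the mean of $B$ therefore exceeds $d$ by at least $sN/e-1/2$. For a large enough universal $C_1$, Bernstein's inequality gives
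$$F(\log\lambda-s)\le\mathbb P_\mu(B\le d)\le e^{-\ell}.$$
Likewise $1-F(\log\lambda+s)\le e^{-\ell}$.

When $|\log\rho|\le s$, the ratios $N_\Lambda/N$ and $\|u_\Lambda\|/\|u_\lambda\|$ lie in $[e^{-s},e^s]$. We have $|\tau-\sqrt a|\le|b|$, and $\sqrt a$ is $\frac12$-Lipschitz in $g$ with $L^2$ norm $\sqrt{N_\Lambda}$. So (G1) gives $|\tau-\sqrt{N_\Lambda}|\le C\sqrt\ell$ with the required probability.

As a function of the standardized noise, $\|u_\lambda\|$ has Lipschitz constant at most $\sigma/(2\sqrt\lambda)\le\alpha_*$ and $L^2$ norm $\alpha_*\sqrt{N+1}$. So (G1) also gives $\big|\|u_\lambda\|-\alpha_*\sqrt N\big|\le C\alpha_*\sqrt\ell$. These estimates prove (iii). □

*Proof of Theorem 3.* Define
$$[z]=\sup_{x\in T}|x^TQ_\lambda z|,\qquad W=\int[g]\,d\gamma,\qquad W_0=\sup_{x\in T}\|Q_\lambda x\| .$$
Then $W_0\le\sqrt{\pi/2}\,W$ and $\alpha_*W_0\le\nu$. By (G2) and Lemma 2, $\alpha_*W\le R$. Let $Z=\sup_{x\in T}|f(x)-x^Tu_\lambda|$ be the error of ridge regression. Jensen's inequality and the triangle inequality give
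$$\mathbb EZ\le R\le\mathbb EZ+\alpha_*W. \tag{13}$$
Put $z=Q_\lambda^{-1}(u-u_\lambda)$, so that $|\mathrm{Err}-Z|\le[z]$. For $d<r$, (2) and the resolvent identity give
$$z=(1-\rho)u_\Lambda+\alpha g+\alpha(\rho-1)H_\Lambda g. \tag{14}$$

**Part (a).** By (13) and Markov's inequality, it suffices to show that
$$[z]=O_P(\alpha_*W). \tag{15}$$
Suppose that $d<r$. By (G2) and (11), $[g]+[H_\Lambda g]=O_P(W)$. Also $[u_\Lambda]\le W_0\|u_\Lambda\|$. Lemma 9(i) for $N\ge4$, or Lemma 9(ii) for $N<4$, shows that $|1-\rho|\|u_\Lambda\|$ and $\max(1,\rho)\alpha$ are $O_P(\alpha_*)$. Now (14) gives (15).

Suppose that $d=r$. Then $\sum_{s_i>0}q_i\le1/2$, so $N\le1/2$ and $\|X^\dagger y\|\le2\|u_\lambda\|$. Let $\Pi$ project onto $\ker X$, and let the columns of $O$ be an orthonormal basis of $(\ker X)^\perp$. Here $Gu=X^Ty$, and therefore
$$z=u=X^\dagger y+\Pi\Phi\hat\theta,\qquad \hat\theta=(O^T\Phi)^{-1}O^TX^\dagger y .$$
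The matrix $O^T\Phi$ is a square standard Gaussian matrix. So, given $y$, $\|\hat\theta\|$ is distributed as $\|X^\dagger y\|/|\xi|$ with $\xi\sim\mathcal N(0,1)$. Since $\Pi\Phi$ is independent of $\hat\theta$, (G2) gives (15).

**Part (b).** Since $N\ge4$, we have $d<r$. We first prove that
$$\alpha W=O_P(\mathrm{Err}). \tag{16}$$
Work under $\mathbb P_0$ and condition on $(\eta,\Lambda)$. By Lemma 9(i), it is enough to treat $\rho\in[1/M,M]$ for each fixed $M$, with constants that may depend on $M$. Put $h(x)=f(x)-x^Tu_\Lambda$, so that
$$\mathrm{Err}=\sup_{x\in T}|h(x)-\alpha x^TQ_\Lambda g| .$$

Fix a nonzero $x\in T$; if there is none, (16) is trivial. Let
$$\xi=\frac{x^TQ_\Lambda g}{\|Q_\Lambda x\|},\qquad \kappa=\frac{h(x)}{\|Q_\Lambda x\|\,\|u_\Lambda\|}.$$
The error at $x$ equals $\alpha\|Q_\Lambda x\|\,|\xi-\kappa\tau|$. We claim that $1/|\xi-\kappa\tau|=O_P(1)$, uniformly in $\kappa$.

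Suppose that $|\kappa|\le1/2$. The function $\tau$ is $1$-Lipschitz in $g$, because $\sqrt{b^2+4a}$ is a seminorm bounded by $\|g\|$. So $\xi-\kappa\tau$ increases at rate at least $1/2$ in the direction of $Q_\Lambda x$. Hence $\gamma(|\xi-\kappa\tau|\le\varepsilon)\le2\varepsilon$.

Suppose that $|\kappa|>1/2$. Consider the quadratic form
$$P=(\xi-\kappa\tau)\big(\xi+\kappa(\tau+b)\big)=\xi^2+\kappa b\xi-\kappa^2a .$$
Its conditional mean given $\xi$ is $c_1\xi^2-\kappa^2N^\circ$ for some number $c_1$. Here $N^\circ$ is the trace of $H_\Lambda Q_\Lambda$ compressed to the orthogonal complement of $Q_\Lambda x$. Each eigenvalue of $H_\lambda Q_\lambda$ is at most $1/4$, so $N^\circ\ge(N-1/4)/M$. Since $\min_{c_1}\mathbb E(c_1\xi^2-1)^2=2/3$, we obtain
$$\|P\|_2\ge\kappa^2N/(2M).$$
The second factor of $P$ is $O_P(|\kappa|\sqrt N)$. So (G3) proves the claim in this case too.

Let $W_1=\sup_{x\in T}\|Q_\Lambda x\|$. Choosing $x$ with $\|Q_\Lambda x\|\ge W_1/2$ gives $\alpha W_1=O_P(\mathrm{Err})$. Next choose $x_0\in T$ with $|h(x_0)|\ge\frac12\sup_T|h|$. Then
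$$\alpha\sup_{x\in T}|x^TQ_\Lambda g|\le\mathrm{Err}+2|h(x_0)|\le3\,\mathrm{Err}+2\alpha|x_0^TQ_\Lambda g|=O_P(\mathrm{Err}).$$
By (G1), the supremum on the left is within $O_P(W_1)$ of its mean. By (G2), that mean is at least $W/M$. This proves (16).

Return to $\mathbb P$. By (16) and Lemma 9(i), $\alpha_*W=O_P(\mathrm{Err})$. With (15), this gives $Z=O_P(\mathrm{Err})$.

Let $\nu_0$ be the supremum over $T$ of the standard deviation of $x^Tu_\lambda$. If $\nu_0>0$, some $x$ has standard deviation at least $\nu_0/2$. The Gaussian variable $f(x)-x^Tu_\lambda$ then has density at most $1/\nu_0$, so $\nu_0=O_P(Z)$. By (G1),
$$\mathbb EZ\le Z+O_P(\nu_0)=O_P(Z).$$
Now (13) gives $R=O_P(\mathrm{Err})$.

**Part (c).** Let $\ell\ge1$ and $N\ge C\ell$. Under $\mathbb P_0$, the vector $\zeta=A_\lambda\eta+\alpha_*Q_\lambda g$ is $\mathcal N(0,\Sigma)$, and
$$u-m-\zeta=Q_\lambda(z-\alpha_*g).$$
The following estimates hold together with $\mathbb P_0$-probability at least $1-Ce^{-\ell}$. By (G1) and (G2), $[g]$ and $[H_\Lambda g]$ are at most $W+\sqrt{2\ell}\,W_0$. By (14) and Lemma 9(iii),
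$$[z-\alpha_*g]\le C\alpha_*\Big(\sqrt\ell\,W_0+\sqrt{\ell/N}\,\big(W+\sqrt\ell\,W_0\big)\Big)\le C\sqrt\ell\Big(\nu+\frac R{\sqrt N}\Big).$$
By (G1), $\sup_{x\in T}|f(x)-x^T(m+\zeta)|$ is within $\nu\sqrt{2\ell}$ of $R$.

This proves the inequality under $\mathbb P_0$. To finish, apply it with $\ell$ equal to a large universal multiple of $\log(2/\delta)$, and use (11). □

*Proof of Corollary 4.* If $\alpha_*=0$, then $u=m=0$ and Lemma 2 suffices. Otherwise $\Sigma\succ0$. Apply Theorem 3 to the target $x\mapsto x^Tm$ on
$$T=\big\{x/\sqrt{x^T\Sigma x}:0\neq x\in\mathcal X\big\}.$$
The set $\Sigma^{1/2}T$ consists of unit vectors in $\binom Dk$ subspaces of dimension $k$. So $\nu=1$. By (G1) and a union bound over these subspaces, $R\le C\sqrt L$.

Parts (a) and (c) give $|x^T(u-m)|\le K\sqrt{x^T\Sigma x}$ on $\mathcal X$, with the stated values of $K$. For a single query, $R\le1$. Lemma 2 now gives (5). □

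*Proof of Corollary 5.* For (a), we may assume $x\ne0$. Let $w_0=Q_{\sigma^2}x/M_\sigma(x)$. Then
$$\|w_0\|^2+\|Xw_0\|^2/\sigma^2=1,\qquad x^Tw_0=M_\sigma(x).$$
An estimate with error below $M_\sigma(x)$ identifies the sign in $w=\pm w_0$. Since $\|Xw_0\|\le\sigma$, every test errs under one of the two signs with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$.

For (b) and (c), use (5) with $\|m\|\le1$, $\|Q_\lambda x\|^2\le x^TQ_\lambda x$ and $(G+\lambda I)^{-1}=Q_\lambda/\lambda$. □

*Proof of Corollary 6.* Let $h=\lambda(d-\mathrm{df}(\lambda))$. For an integer $M$, consider COLS with design $\operatorname{diag}(X,\sqrt{h/M}\,I_M)$, response $(y,0)$ and query set $T\times\{0\}$. Its ridge estimator is $(u_\lambda,0)$.

As $M\to\infty$, its degrees of freedom at $\lambda$ tend to $d$, its value of $N$ tends to $N'$, and its value of (4) tends to $R$. So Theorem 3 applies for large $M$.

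Let $\Phi_2$ denote the $M$ added rows of the projection, with $\mathcal N(0,1/d)$ entries. They add the penalty $(h/M)\|\Phi_2\theta\|^2$ to the objective. Since $\Phi_2^T\Phi_2/M\to I/d$ almost surely, the worst-case errors converge almost surely to that of the regularized estimator. Both inequalities pass to the limit. □
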